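# The Scaling Hypothesis for Non-Acyclic GFlowNets Holds under Small Training Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) sample from an unnormalized distribution by walking on a graph. When the graph has cycles, exact samplers can have arbitrarily long trajectories, and training must choose among them. Morozov et al. (2025) conjectured that this choice is decided by the scale on which the loss compares flows. We prove their *scaling hypothesis* for Langevin training in the small-noise limit, with a trainable backward policy and on-policy or off-policy data. Under the log-scale detailed balance loss, for every strongly connected graph and every generic reward, the expected trajectory length grows exponentially almost surely. Under flow-scale losses, tabular training converges almost surely to an acyclic flow. More generally, comparing $\alpha$-th powers of flows removes all cycles when $\alpha>1/g$, where $g$ is the length of the shortest directed cycle, and this threshold is sharp.

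## 1 Introduction

GFlowNets (Bengio et al., 2021; 2023) learn a policy whose trajectories end at an object with probability proportional to its reward. Brunswic et al. (2024) extended them to graphs with cycles and observed that training can make trajectories very long. They attributed this to *unstable* losses, which can be lowered by adding flow around a cycle.

Morozov et al. (2025) showed that stability is irrelevant to the solution when the backward policy is fixed. For a trainable backward policy, they proposed the following explanation and supported it with experiments.

> **Scaling hypothesis.** Trajectory length is governed mainly by the scale of the flow error. Without regularization, errors between log-flows allow the length to become arbitrarily large, whereas errors between flows favor small flows and keep it under control.

Both kinds of loss vanish on the same unbounded set of exact GFlowNets, so the hypothesis concerns which of them training selects. To our knowledge, this has remained open. Brunswic (2026) proves convergence results with a frozen backward policy, where the exact sampler is unique. Hu et al. (2026) allow a trainable backward policy but work on acyclic graphs. Morozov et al. (2026) and Maksimov et al. (2026) relate minimum-flow solutions to shortest paths and optimal transport, with minimality imposed through the objective.

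We study the selection caused by a small amount of noise. Our contributions are as follows.

1. We identify the limit of noisy training as an explicit diffusion on the polyhedron of exact flows. It depends on the scale of the error, but not on the training policy or the shape of the penalty applied to that error (Proposition 3.1).
2. We prove that log-scale training explodes exponentially, almost surely, while the sampler stays exact (Theorem 3.3).
3. We prove that flow-scale training converges almost surely to an acyclic flow, and we find the sharp threshold $1/g$ for intermediate scales (Theorem 3.4). In particular, some unstable losses remove every cycle.
4. We show that state flow regularization as weak as the noise reduces exponential growth to at most logarithmic growth (Proposition 3.6).

The small-noise reduction is due to Katzenberger (1991). Li et al. (2022) applied it to implicit bias and identified a log-determinant drift for gradient systems with isotropic noise; the equilibrium counterpart goes back to Hwang (1980). The main work here is to determine the long-time behavior of the limiting diffusion on a noncompact space, where edge flows separate into many orders of magnitude.

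## 2 Background

### 2.1 GFlowNets in Non-Acyclic Environments

We use the class of environments in which the hypothesis was tested (Morozov et al., 2025, Section 4 and Appendix B.3). It includes hypergrids and Cayley graphs.

**Assumption 2.1.** The graph $(V,E)$ is finite, directed and strongly connected, with $|V|\ge2$ and no self-loops. A source $s_0$ and a sink $s_f$ are added, with transitions $s_0\to s\to s_f$ for every $s\in V$. The first step follows a fixed distribution $\mu>0$ on $V$, and the reward $R$ is positive.

Let $Z=\sum_sR(s)$, and let $g\ge2$ be the length of the shortest directed cycle. Write $\mathrm{out}(s)$ and $\mathrm{in}(s)$ for the edges of $E$ leaving and entering $s$. Put $k_s=|\mathrm{out}(s)|+1$ and $k'_s=|\mathrm{in}(s)|+1$.

The parameter $\theta$ consists of $\log Z_\theta$, the log-flows $\log F_\theta(s)$, and the softmax logits of $P_F(\cdot\mid s)$ and $P_B(\cdot\mid s)$ for $s\in V$. Common shifts of logits have no effect, so we center each logit vector and call the resulting vector space $\Theta$. A transition $e=(s\to s')$ has forward and backward flows
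$$a_e=F_\theta(s)P_F(s'\mid s),\qquad b_e=F_\theta(s')P_B(s\mid s'),$$
with $F_\theta(s_0)=Z_\theta$ and $b_{s\to s_f}=R(s)$.

The set of *exact GFlowNets* is $\Gamma=\{\theta:a=b\}$. Through $f_e=a_e=b_e$, it is identified with
$$\mathcal P=\{f\in(0,\infty)^E:\partial f=\beta\},$$
where $\partial f(s)=\sum_{\mathrm{out}(s)}f_e-\sum_{\mathrm{in}(s)}f_e$ and $\beta=Z\mu-R$. We write $\theta(f)$ for the inverse map and $x_e=\log f_e$. Every $f\in\mathcal P$ samples $R/Z$ exactly. Its state flows and expected trajectory length are
$$F(s)=R(s)+\sum_{\mathrm{out}(s)}f_e=Z\mu(s)+\sum_{\mathrm{in}(s)}f_e,\qquad N(f)=\frac1Z\sum_{s\in V}F(s)$$
(Morozov et al., 2025, Propositions 3.6–3.10 and 3.12).

Trees, forests and components refer to the underlying undirected multigraph. The vertices of the polyhedron $\overline{\mathcal P}$ are exactly its points supported on forests. Their trajectories never revisit a state, so they satisfy $N\le|V|$.

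### 2.2 Loss Scaling

For $\alpha>0$ let $\Delta_\alpha(a,b)=(a^\alpha-b^\alpha)/\alpha$, and let $\Delta_0(a,b)=\log(a/b)$. On each transition $e=(s\to s')$, including those at the source and sink, consider
$$\ell_e(\theta)=\psi\big(\Delta_\alpha(a_e,b_e)\big)\,\big(1+\eta F_\theta(s)\big).\tag{1}$$
Here $\eta\ge0$, and $\psi$ is smooth with $\psi(0)=\psi'(0)=0<\psi''(0)$.

The log scale is $\alpha=0$ and the flow scale is $\alpha=1$. Detailed balance (DB) uses $\psi(u)=u^2$ and $\eta=0$. The stable detailed balance loss (SDB) of Brunswic et al. (2024) uses $\psi(u)=\log(1+cu^2)$, $\alpha=1$ and $\eta>0$.

## 3 Theory of Noisy Training in Non-Acyclic Environments

### 3.1 Training Model

We model training by the Langevin equation
$$d\theta^\varepsilon_t=-\sum_e w_e(\theta^\varepsilon_t)\nabla\ell_e(\theta^\varepsilon_t)\,dt+\sqrt{2\varepsilon}\,d\mathcal B_t.\tag{2}$$
The weights $w_e$ are smooth and positive, and they are not differentiated. Constant weights describe a fixed training distribution. For on-policy training, $w_e$ is the expected number of visits to $e$ under $P_F$.

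The gradient and the Brownian motion $\mathcal B$ refer to a fixed inner product on $\Theta$. The standard inner product gives *tabular* training. Other inner products describe linear models with full-rank features, including linearized networks with a positive definite tangent kernel.

Let $\mathcal U$ be the set of initializations from which noiseless training converges to a point of $\Gamma$, and let $\Phi(\theta)$ be that point. The set $\mathcal U$ is an open neighborhood of $\Gamma$. We fix any $\theta_0\in\mathcal U$.

### 3.2 The Limiting Diffusion

Give $\mathcal P$ the Riemannian metric induced by $\theta(f)$. With $df$ denoting Lebesgue measure on its affine hull, define
$$\nu(df)=\frac{\prod_{s\in V}F(s)\,(1+\eta F(s))^{-k_s/2}}{\prod_{e\in E}f_e^{1+\alpha}}\;df.\tag{3}$$

**Proposition 3.1.** *As $\varepsilon\to0$, the process $\theta^\varepsilon_{t/\varepsilon}$ converges in law, uniformly on compact subsets of $(0,\infty)$, to $\theta(f_t)$. Here $f_t$ is the diffusion on $\mathcal P$ started from $\Phi(\theta_0)$ with generator*
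$$\mathcal Ah=\operatorname{div}_\nu\nabla h.$$
*It exists for all time, and its generator does not depend on $w$ or $\psi$.*

The proof is in Appendix A.2. Densities of a related product form occur for random walks in Dirichlet environments (Sabot, 2011).

For intuition, take a single directed cycle of length $g$ and $\eta=0$. All edge flows equal one number $M$ up to additive constants, and for large $M$,
$$\nu\asymp M^{g}M^{-(1+\alpha)g}\,dM=M^{1-\alpha g}\,d\log M.$$
The factor $M$ arises because a large circulation makes log-ratios insensitive to the balance between the flow entering and leaving the cycle. The factor $M^{-\alpha g}$ arises because each of the $g$ edge constraints becomes $M^\alpha$ times tighter. Noise favors large $M$ when the first effect is stronger.

The next lemma makes this count precise on any graph. Call $u\in\mathbb R$ a *$\Lambda$-gap* of $f$ if $|u|\ge\Lambda$ and $|x_e-u|\ge\Lambda$ for every $e\in E$. For $B\subseteq E$, let $V(B)$ be its set of endpoints.

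Let $\omega_B^-\in\Theta$ raise the forward and backward logits of each edge in $B$ by one, followed by centering. Let $\omega_B^+$ also raise $\log F_\theta(s)$ by one for $s\in V(B)$. Put $h_B^\pm(f)=\langle\omega_B^\pm,\theta(f)\rangle$ and
$$\Psi^+(B)=\operatorname{comp}(V(B),B)-\alpha|B|-\tfrac12\mathbf 1_{\{\eta>0\}}\sum_{s\in V(B)}k_s,$$
$$\Psi^-(B)=1-\operatorname{comp}(V,E\setminus B)-\alpha|B|,$$
where $\operatorname{comp}$ counts components.

**Lemma 3.2.** *Let $\Lambda$ be sufficiently large and let $u$ be a $\Lambda$-gap of $f$. The following hold uniformly in $f$ and $u$.*

1. *If $u>0$ and $B=\{e:x_e>u\}$, then $\mathcal Ah_B^+(f)=\Psi^+(B)+O(e^{-\Lambda})$. Moreover, every edge of $B$ lies on a directed cycle in $B$.*
2. *If $u<0$ and $B=\{e:x_e<u\}$, then $\mathcal Ah_B^-(f)=\Psi^-(B)+O(e^{-\Lambda})$.*

The proof is in Appendix A.3.

### 3.3 Loss Scale and Trajectory Length

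Call $R$ *generic* if $R(A)/Z\ne\mu(A)$ for every nonempty proper subset $A\subset V$. This excludes finitely many hyperplanes of rewards.

**Theorem 3.3 (Log scale).** *Let $\alpha=\eta=0$ and let $R$ be generic. For every inner product on $\Theta$, there is $\kappa>0$ such that, from every $f_0\in\mathcal P$,*
$$\liminf_{t\to\infty}\frac1t\log N(f_t)\ge\kappa\qquad\text{almost surely.}$$
*The genericity assumption cannot be dropped.*

**Theorem 3.4 (Flow scale and the girth threshold).** *Consider tabular training with any $R>0$, any $\eta\ge0$ and $\alpha>1/g$. From every $f_0\in\mathcal P$, the flow $f_t$ converges almost surely to a random vertex $f_\infty$ of $\overline{\mathcal P}$, and*
$$\limsup_{t\to\infty}\frac1t\log|f_t-f_\infty|\le-\frac13\Big(\alpha-\frac1g\Big),\qquad\lim_{t\to\infty}N(f_t)\le|V|.$$
*Every vertex is the limit with positive probability.*

*The threshold is sharp: on the directed cycle of length $g$, with $\eta=0$ and $\alpha<1/g$, the length $N(f_t)$ grows exponentially with positive probability.*

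The proofs are in Appendices A.4 and A.5. Since $g\ge2$, Theorem 3.4 always applies to flow-scale DB and to SDB, with exponent at most $-1/6$ on every graph.

Let $n(\theta)$ be the true expected trajectory length of $P_F$. Both $n(\theta)$ and the sampling distribution are continuous on $\Theta$, so Proposition 3.1 transfers the theorems to equation (2).

**Corollary 3.5 (Scaling hypothesis).** *Under the assumptions of Theorems 3.3 and 3.4, respectively,*
$$\lim_{t\to\infty}\liminf_{\varepsilon\to0}\mathbb P\big(n(\theta^\varepsilon_{t/\varepsilon})>e^{\kappa t/2}\big)=1,\qquad\lim_{t\to\infty}\liminf_{\varepsilon\to0}\mathbb P\big(n(\theta^\varepsilon_{t/\varepsilon})<|V|+1\big)=1.$$
*In both cases, for each fixed $t>0$, the loss and the sampling error tend to zero in probability as $\varepsilon\to0$.*

### 3.4 State Flow Regularization

Morozov et al. (2025) control log-scale training by penalizing state flows, and they report sampling bias when the penalty is strong. In the present model, a penalty that vanishes with the noise already stops the exponential growth.

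**Proposition 3.6.** *In the setting of Theorem 3.3, add $-\varepsilon\lambda\nabla\sum_{s\in V}F_\theta(s)$ to the drift in (2), with any $\lambda>0$. Then Proposition 3.1 holds with $e^{-\lambda ZN}\nu$ in place of $\nu$. There is a constant $C$, depending also on $\lambda$ and $f_0$, such that*
$$\mathbb P\big(N(f_t)>K\big)\le C\,t^{|E|/2}e^{-\lambda ZK/6}\qquad(t\ge1,\ K>0).$$

Thus $N(f_t)=O(\log t)$ in probability, and the limiting sampler remains exact. The proof is in Appendix A.6.

### 3.5 Discussion

> 1. Explosion does not require a decrease in the loss. It occurs even when training starts at an exact sampler of nearly minimal length.
> 2. Stability in the sense of Brunswic et al. (2024) is not necessary. For $1/g<\alpha<1$, adding a circulation can lower $\Delta_\alpha^2$, yet training removes every cycle.
> 3. Flow-scale training finds an acyclic sampler, but not necessarily a shortest one.

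The results have several limits.

- The noise is isotropic in the optimizer's metric. It is not minibatch noise, which vanishes on $\Gamma$.
- We take $\varepsilon\to0$ before $t\to\infty$, and we start where noiseless training succeeds.
- Adam and nonlinear networks are not covered.
- Symmetric benchmark rewards may need an arbitrarily small perturbation to become generic.
- Theorem 3.3 covers log-scale SDB only when the factor $1+\eta F_\theta$ is absent or is not differentiated. In the latter case it is part of $w$.

## 4 Conclusion

For small-noise Langevin training, the scale of the loss determines whether a non-acyclic GFlowNet accumulates cycles or loses them. The outcome follows from a count: each component of large flow contributes $+1$ to the drift, and each of its edges contributes $-\alpha$. Natural next questions concern anisotropic noise, trajectory balance, and the range $0<\alpha\le1/g$ on a given graph.

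## A Proofs

Constants $c,C>0$ may depend on the environment, the loss and the inner product, but not on $f$. Let $\mathcal C=\ker\partial$ be the space of circulations, of dimension $d=|E|-|V|+1$. For $B\subseteq E$, let $\Pi_B$ be the Euclidean projection of $\mathbb R^E$ onto the circulations supported in $B$. Its rank is $|B|-|V(B)|+\operatorname{comp}(V(B),B)$.

### A.1 Uniform Local Estimates

On $D_f=\{f'\in\mathcal P:|f'/f-1|_\infty<1/2\}$, use the coordinate $p=f'/f-1$, which lies in a linear subspace of $\mathbb R^E$. In this chart,
$$x_e(f')-x_e(f)=\log(1+p_e),\qquad\log\frac{F'(s)}{F(s)}=\log\Big(1+\sum_{\mathrm{out}(s)}\frac{f_e}{F(s)}p_e\Big).$$
Hence the derivatives of $\theta$ and of the log-density of $\nu$, of each positive order, are bounded uniformly in $f$. Also $|d\theta|\asymp|dx|$, because differences of logits recover $x$ up to constants. So $\mathcal A$ is uniformly elliptic with uniformly smooth coefficients in these charts. We use three standard consequences.

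**(G1)** Each $x_e(t)$ and each $h_B^\pm(f_t)$ is an Itô process with bounded drift and diffusion coefficients. In particular,
$$\mathbb P_f\Big(\sup_{t\le T}|x(t)-x(0)|_\infty>CT+r\Big)\le Ce^{-cr^2/T}.$$
The sets $\{|x|_\infty\le r\}$ are compact in $\mathcal P$, so the metric is complete and the diffusion exists for all time.

**(G2)** Given $r,T>0$, the probability $\mathbb P_f(|x(T)-x(f')|_\infty<1)$ has a positive lower bound over all $f,f'\in\mathcal P$ with $|x(f)-x(f')|_\infty\le r$. Indeed, boundedly many charts cover the segment from $f$ to $f'$, and the support estimate for uniformly elliptic diffusions applies in each (Bass, 1998).

**(G3)** By the parabolic mean value inequality (Moser, 1964), a nonnegative solution of $\partial_tq=\mathcal Aq$ satisfies, for $t\ge1$,
$$q(t,f)^2\le\frac C{\nu(D_f)}\sup_{t-1/2\le t'\le t}\int_{D_f}q(t',\cdot)^2\,d\nu.$$

### A.2 Proof of Proposition 3.1

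**The measure.** Put $\delta_e=\log(a_e/b_e)$. Near $\Gamma$, we can write $\ell_e=r_e^2/2$ with $r_e=m_e\delta_e$, where $m_e$ is smooth and positive. On $\Gamma$,
$$m_e=a_e^\alpha\sqrt{\psi''(0)(1+\eta F_\theta(s))}.\tag{4}$$
If Lebesgue measure is $J(r,y)\,dr\,dy$ in local coordinates $(r,y)$, call $J(0,y)\,dy$ its *restriction to $r=0$*. Multiplying $r$ by a smooth invertible matrix divides this measure by the absolute determinant. We show that the residuals have independent differentials and that the restriction is a constant multiple of $\nu$.

Use linear coordinates $z=\log Z_\theta$, $\log F_\theta(s)$, $\xi_e$ and $\zeta_e$ on $\Theta$. Here $\xi_e$ is the forward logit of $e\in E$ minus the stopping logit, and $\zeta_e$ is its backward logit minus the source logit. Write $\tau_s=\delta_{s\to s_f}$ and $\sigma_s=\delta_{s_0\to s}$. For $e=(s\to s')\in E$, set $f_e=a_e$ and $\tilde\delta_e=\delta_e-\sigma_{s'}$. Then
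$$\tau_s=\log F_\theta(s)-\log\Big(1+\sum_{\mathrm{out}(s)}e^{\xi_e}\Big)-\log R(s),$$
$$x_e=\xi_e+\tau_s+\log R(s),\qquad\tilde\delta_e=x_e-\zeta_e-z-\log\mu(s').$$
These substitutions are triangular, so $(z,\tau,x,\tilde\delta)$ are global coordinates with absolute Jacobian one. On $\{\tau=\tilde\delta=0\}$,
$$\sigma_s=\log\Big(1+\frac{Z_\theta\mu(s)-R(s)-\partial f(s)}{F_\theta(s)}\Big).$$
The numerators form an affine map of $(Z_\theta,f)$ onto $\mathbb R^V$, because $\partial$ maps onto the zero-sum vectors and $\sum_s\mu(s)=1$. This proves independence of the differentials.

We have $dz\,dx=dZ_\theta\,df/(Z_\theta\prod_ef_e)$, and $Z_\theta=Z$ on $\Gamma$. The restriction to $\delta=0$ is therefore a constant multiple of $\big(\prod_sF(s)/\prod_ef_e\big)\,df$. Dividing by the factors (4) gives (3).

**The limit.** Let $U=-\sum_ew_er_e\nabla r_e$ be the drift near $\Gamma$. On $\Gamma$, its derivative $-\sum_ew_e\nabla r_e\otimes\nabla r_e$ is negative definite on the normal space.

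We use the following result (Falconer, 1983; Katzenberger, 1991, Theorem 6.3). Suppose a smooth vector field $U$ vanishes on a submanifold $\Gamma$, and at each point of $\Gamma$ its derivative has $\operatorname{codim}\Gamma$ eigenvalues with negative real part. Then the basin of $\Gamma$ is open and the limit map $\Phi$ is $C^2$. For smooth $Y$, solutions of
$$d\theta=(\varepsilon^{-1}U+Y)\,dt+\sqrt2\,d\mathcal B$$
started in the basin converge in law, away from time zero and until exit from compact sets, to the diffusion on $\Gamma$ with generator
$$h\mapsto\Delta(h\circ\Phi)+\langle Y,\nabla(h\circ\Phi)\rangle.\tag{5}$$
The stopping can be removed when this diffusion exists for all time. Here $Y=0$.

**The generator.** Put $X=\nabla(h\circ\Phi)$. Since $\Phi$ is constant along noiseless trajectories,
$$\sum_ew_er_e\langle X,\nabla r_e\rangle=0.\tag{6}$$
The first-order terms of (6) give $\langle X,\nabla r_e\rangle=0$ on $\Gamma$. Thus $X|_\Gamma$ is tangent to $\Gamma$ and equals $\nabla h$.

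In coordinates $(r,y)$, write $\langle X,\nabla r_e\rangle=\sum_{e'}A_{ee'}(y)r_{e'}+o(|r|)$. The second-order terms of (6) give $w_eA_{ee}=0$ for every $e$. Computing the divergence in these coordinates at $r=0$ yields
$$\Delta(h\circ\Phi)=\operatorname{tr}A+\operatorname{div}_\nu(X|_\Gamma)=\operatorname{div}_\nu\nabla h.$$
By (G1), this diffusion exists for all time. ∎

### A.3 Proof of Lemma 3.2

In each case we construct an affine vector field $W$ on $\mathcal P$, with values in $\mathcal C$, such that
$$d\theta(W)=\omega_B^\pm+O(e^{-2\Lambda})\quad\text{on }D_f.\tag{7}$$
Such a field is bounded and affine in the chart, so $d\theta(W)$ has uniformly bounded second derivatives. By interpolation, the error in (7) has first derivatives $O(e^{-\Lambda})$ at $f$. The field $\nabla h_B^\pm-W$ is the metric dual of $\langle\omega_B^\pm-d\theta(W),d\theta(\cdot)\rangle$. Hence, writing $\rho$ for the density in (3),
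$$\mathcal Ah_B^\pm(f)=\operatorname{tr}DW+W(\log\rho)+O(e^{-\Lambda}).\tag{8}$$

**Case $u>0$.** Take $W(f')=\Pi_Bf'$. On $D_f$ we have $\partial(f'\mathbf 1_B)=O(e^{u-\Lambda})$, because $u\ge\Lambda$. The distance of a vector supported in $B$ from the circulations supported in $B$ is at most a constant times its divergence. Therefore $W=f'\mathbf 1_B+O(e^{u-\Lambda})$.

The field $W$ vanishes outside $B$, and every state flow dominates its incident edge flows. It follows that
$$W(x_e)=\mathbf 1_B(e)+O(e^{-2\Lambda}),\qquad W(\log F(s))=\mathbf 1_{V(B)}(s)+O(e^{-2\Lambda}),$$
which proves (7). Now $\operatorname{tr}DW=|B|-|V(B)|+\operatorname{comp}(V(B),B)$, while
$$W(\log\rho)=|V(B)|-(1+\alpha)|B|-\tfrac12\mathbf 1_{\{\eta>0\}}\sum_{s\in V(B)}k_s+O(e^{-2\Lambda}).$$
Substitution in (8) gives $\Psi^+(B)$. For large $\Lambda$, the circulation $W$ is positive on $B$ and zero elsewhere, so it decomposes into directed cycles covering $B$.

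**Case $u<0$.** Let $H=E\setminus B$. Every component $A$ of $(V,H)$ has $|\beta(A)|\le|E|e^{-2\Lambda}$. There are finitely many sets $A$, so $\beta(A)=0$ once $\Lambda$ is large. Hence some real vector $f^\circ$ supported in $H$ satisfies $\partial f^\circ=\beta$.

Take $W(f')=(I-\Pi_H)(f'-f^\circ)$. Then $W=f'$ on $B$. The map $I-\Pi_H$ annihilates every circulation that vanishes on $B$, so $|W|\le C|f'\mathbf 1_B|=O(e^{u-\Lambda})$. Since $F(s)\ge R(s)$, we obtain
$$W(x_e)=\mathbf 1_B(e)+O(e^{-2\Lambda}),\qquad W(\log F(s))=O(e^{-2\Lambda}).$$
This proves (7). Finally,
$$\operatorname{tr}DW=d-\operatorname{rank}\Pi_H=|B|+1-\operatorname{comp}(V,H)$$
and $W(\log\rho)=-(1+\alpha)|B|+O(e^{-2\Lambda})$. So (8) gives $\Psi^-(B)$. ∎

### A.4 Proof of Theorem 3.3

**Step 1: volume.** Let $\mathcal T$ be a spanning tree of maximum weight for $f$. The flows outside $\mathcal T$ are affine coordinates on $\mathcal P$. A change in a tree edge is a signed sum of changes in the other edges of its fundamental cut, and none of those edges is heavier than it.

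Thus $D_f$ contains the coordinate box of half-widths $f_e/(2|E|)$ and lies in the box of half-widths $f_e/2$. Consequently,
$$\nu(D_f)\asymp\frac{\prod_sF(s)}{\prod_{e\in\mathcal T}f_e}.$$

Root $\mathcal T$ at a state of maximal flow, and pair each edge with its endpoint farther from the root. This shows that the ratio is at least $\max_sF(s)$. By genericity, the net flow across every cut is bounded away from zero, so $f_e\ge c$ on $\mathcal T$. Hence
$$cN(f)\le\nu(D_f)\le CN(f)^{|V|}.\tag{9}$$
Covering by cubes of side $1/4$ in the coordinates $x$ gives
$$\nu\{f':|x(f')-x(f)|_\infty\le r,\ N(f')\le M\}\le C(1+r)^{|E|}M^{|V|}.\tag{10}$$

**Step 2: the length is almost surely unbounded.** Fix $K>N(f_0)$; constants in this step may depend on $K$. On the bounded open polytope $\mathcal P'=\mathcal P\cap\{N<K+1\}$, add the term
$$\chi(N)\,dN^2/(K+1-N)^2$$
to the metric. Here $\chi$ is a smooth cutoff that is zero for $N\le K$ and one for $N\ge K+1/2$.

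The Hilbert norm of a vector $v$ in a bounded polytope $\{l_i>0\}$ is comparable to $\max_i|dl_i(v)|/l_i$. The modified metric is therefore comparable to the Hilbert metric of $\mathcal P'$.

By (9), the density of $\nu$ with respect to the original Riemannian volume is bounded above and below on $\mathcal P'$. Multiply the modified Riemannian volume by this same density, and consider the associated reversible diffusion. It agrees with $f_t$ until $N$ reaches $K$.

Bernig (2009) proved that the interior of a polytope, with its Hilbert metric, admits a bi-Lipschitz diffeomorphism onto $\mathbb R^d$. In these coordinates, after a time change with rate bounded above and below, the modified generator is $\operatorname{div}(A\nabla)$ with $A$ bounded and uniformly elliptic. By Aronson (1967), its transition density from $y$ to $y'$ is at least
$$ct^{-d/2}e^{-C|y-y'|^2/t}\qquad(t>0).$$

Choose a segment in $\mathcal P$ from $f_0$ to a point with $N=K+1$. The point of this segment where $K+1-N=e^{-r}$ has modified distance $O(1+r)$ from $f_0$. Since $\log(K+1-N)$ is Lipschitz, a ball of radius $cr$ around it lies in $\{N>K\}$.

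Apply the lower bound with $t=r^2$ and $r$ sufficiently large. From every starting point, the modified diffusion hits $\{N>K\}$ with probability at least a fixed positive constant. By Lévy's zero-one law, it does so almost surely. Thus $\sup_tN(f_t)=\infty$ almost surely.

**Step 3: a spectral gap at large length.** Let $u_j=4j\Lambda$ for $1\le j\le|E|+1$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $(-2,2)$. Put
$$\chi_j=\prod_e\chi\Big(\frac{x_e-u_j}\Lambda\Big),\qquad B_j=\{e:x_e>u_j\},\qquad X=\sum_j\chi_j\nabla h^+_{B_j}.$$
On the support of $\chi_j$, the level $u_j$ is a $\Lambda$-gap and $B_j$ is locally constant. So $X$ is smooth and bounded. By the pigeonhole principle, at every point some $\chi_j$ equals one.

Fix $\Lambda$ large. Then choose $K$ so large that every $B_j$ is nonempty on $\Omega=\{N>K\}$. There $\Psi^+(B_j)\ge1$, and Lemma 3.2 gives
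$$\operatorname{div}_\nu X\ge1-Ce^{-\Lambda}-C/\Lambda\ge1/2.$$
As in the proof of Cheeger's inequality, for $h\in C_c^\infty(\Omega)$,
$$\tfrac12\|h\|_{L^2(\nu)}^2\le-2\int h\langle\nabla h,X\rangle\,d\nu\le C\|h\|_{L^2(\nu)}\|\nabla h\|_{L^2(\nu)}.$$
The semigroup killed on leaving $\Omega$ therefore has $L^2(\nu)$ norm at most $e^{-c_0t}$ for some $c_0>0$.

Let $\sigma$ be the exit time from $\Omega$. Apply this norm bound on $[1,n]$, and apply (G3) and (9) to the unkilled semigroup on $[0,1]$. For every measurable $A$ and integer $n\ge1$,
$$\mathbb P_f(\sigma>n,\ f_n\in A)\le CN(f)^{-1/2}e^{-c_0n}\nu(A)^{1/2}.\tag{11}$$

**Step 4: exponential growth.** Define $\kappa$ by $3\kappa|V|=\min(1/2,c_0)$. Start from $f$ with $m=\log N(f)$ large. By (G1), with probability tending to one as $m\to\infty$,
$$\sup_{n-1\le t\le n}|x(t)-x(n-1)|_\infty\le\kappa(m+n)\quad\text{for all }n\ge1.\tag{12}$$
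Let
$$A_n=\{f':|x(f')-x(f)|_\infty\le\kappa n(m+n),\ \log N(f')\le3\kappa(m+n)\}.$$
By (10) and (11),
$$\sum_{n\ge1}\mathbb P_f(\sigma>n,\ f_n\in A_n)\le C\sum_{n\ge1}(m+n)^{|E|}e^{-m/4-c_0n/2},$$
and the right side tends to zero as $m\to\infty$.

Suppose (12) holds and none of the events in this sum occurs. We show by induction that $\sigma>n$ and $\log N(f_n)\ge3\kappa(m+n)$. This is true for $n=0$. The function $\log N$ is $1$-Lipschitz for $|\cdot|_\infty$ in $x$, so throughout $[n,n+1]$,
$$\log N(f_t)\ge3\kappa(m+n)-\kappa(m+n+1)\ge\kappa(m+n+1)>\log K.$$
Hence $\sigma>n+1$ and $f_{n+1}\notin A_{n+1}$. The displacement condition in $A_{n+1}$ holds by (12), so its length condition fails. This completes the induction.

Thus $\log N(f_t)\ge\kappa t$ for all $t$, with probability tending to one uniformly as $N(f)\to\infty$. Step 2 and the strong Markov property give the almost sure statement.

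**Necessity of genericity.** Take the directed $g$-cycle and $R=Z\mu$. All edges have a common log-flow $x$, and $h_E^-=|\omega_E^-|^2x+O(1)$ as $x\to-\infty$. By Lemma 3.2, its drift tends to $1-g<0$, while its diffusion coefficient is bounded. Therefore $x(t)\to-\infty$ and $N(f_t)\to1$ with positive probability. ∎

### A.5 Proof of Theorem 3.4

For the tabular inner product, up to additive constants,
$$h_B^-=\langle\mathbf 1_B,Qx\rangle,\qquad h_B^+=\langle\mathbf 1_B,Qx\rangle+\sum_{s\in V(B)}\log F(s),$$
where
$$Q=2I-\sum_s\frac{\mathbf 1_{\mathrm{out}(s)}\mathbf 1_{\mathrm{out}(s)}^\top}{k_s}-\sum_s\frac{\mathbf 1_{\mathrm{in}(s)}\mathbf 1_{\mathrm{in}(s)}^\top}{k'_s}.$$
This matrix has nonpositive off-diagonal entries, positive row sums, and diagonal entries at most $2$.

Put $\gamma=(\alpha-1/g)/3$. We first show that every very large or very small flow decreases. The proof combines a maximum principle with a fluid limit, a method from queueing theory (Dai, 1995).

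**Lemma A.1.** *For every edge $e$,*
$$\lim_{T\to\infty}\ \sup_{f:\,|x_e(f)|\ge T^2}\mathbb E_f\Big[\Big(\frac{x_e(T)-x_e(0)}T+\gamma\Big)^+\Big]=0.$$

*Proof.* Suppose the expectations stay bounded away from zero for some $T_n\to\infty$ and starting points $f^n$ with $|x_e(f^n)|\ge T_n^2$. Add a dummy index $0$ with $x_0\equiv0$, and put
$$y^n(t)=\big(x(T_nt)-x(0)\big)/T_n,\qquad0\le t\le1.$$
Pass to a subsequence along which all offsets
$$o_{ij}=\lim_n\big(x_i(f^n)-x_j(f^n)\big)/T_n\in[-\infty,\infty]$$
exist.

Realize the processes on one probability space. By (G1), along a further subsequence, the martingale parts of all $x_i$ and $h_B^\pm$, divided by $T_n$, tend uniformly to zero almost surely. Fix such an outcome. The drifts are bounded, so every subsequence of $y^n$ has a further subsequence converging uniformly to a Lipschitz path $y$. Since $y^n_e(1)$ is bounded in $L^2$, it suffices to show $y_e(1)\le-\gamma$ for every such limit.

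*Layers.* At time $t$, order the indices by $i\preceq j$ if $o_{ij}+y_i(t)-y_j(t)\le0$. This is a total preorder. Call its equivalence classes *layers*, and call the class containing $0$ the *ground layer*.

A Lipschitz function has derivative zero almost everywhere on a level set. So for almost every $t$, the velocity $v=\dot y(t)$ exists, has a common value $v_B$ on each layer $B$, and vanishes on the ground layer. Fix such a time.

Let $B$ be a layer other than the ground layer. Let $B'$ be the union of the layers on the same side of the ground layer and farther from it, and put $B''=B\cup B'$. In a fixed neighborhood of $t$, distinct layers are separated by at least $cT_n$ in the coordinates $x$ for large $n$. Lemma 3.2 therefore applies to $B'$ and $B''$ with $\Lambda\to\infty$.

If $B$ is above the ground layer, put $S_B=V(B'')\setminus V(B')$. Every edge of $B''$ lies on a directed cycle in $B''$, so each $s\in S_B$ has an outgoing edge in $B$. Thus $|S_B|\le|B|$ and
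$$\log F(s)=\max_{i\in B\cap\mathrm{out}(s)}x_i+O(1).$$
The rescaled limit of this expression has derivative $v_B$ at $t$. If $B$ is below the ground layer, put $S_B=\varnothing$.

Apply Itô's formula to $h^\pm_{B''}-h^\pm_{B'}$, divide by $T_n$, pass to the limit and differentiate. This gives
$$\langle\mathbf 1_B,Qv\rangle+|S_B|v_B=\Psi^\pm(B'')-\Psi^\pm(B').\tag{13}$$

*The right side of (13) is at most $-3\gamma|B|$.* Below the ground layer, this holds because deleting edges cannot reduce the number of components. Above it, at most $\operatorname{comp}(V(B'),B')$ components of $B''$ contain an edge of $B'$. Each remaining component contains a directed cycle of edges of $B$, so there are at most $|B|/g$ of them. The term involving $\eta$ is nonpositive.

*Maximum principle.* Suppose the largest velocity were positive, attained on a layer $B$. For $i\in B$,
$$(Qv)_i=v_B\sum_jQ_{ij}+\sum_jQ_{ij}(v_j-v_B)\ge0,$$
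which contradicts (13). So $v\le0$. It follows that $(Qv)_i\ge Q_{ii}v_B\ge2v_B$ for each $i$ in a non-ground layer $B$. Then (13) yields $3|B|v_B\le-3\gamma|B|$.

Since $|o_{e0}|=\infty$, the edge $e$ never belongs to the ground layer. Hence $\dot y_e\le-\gamma$ almost everywhere, as required. ∎

We now prove the theorem. Choose $T$ large and put $K=T^2$. By Lemma A.1,
$$\mathbb E_f[x_e(T)-x_e(0)]\le-\gamma T/2\quad\text{if }x_e(f)\le-K.\tag{14}$$
For $\bar x=\max_ex_e$ we also have
$$\mathbb E_f[\bar x(T)-\bar x(0)]\le-\gamma T/2\quad\text{if }\bar x(f)\ge2K.\tag{15}$$
To see this, bound $\bar x(T)-\bar x(0)+\gamma T$ by $\sum_e(x_e(T)-\bar x(0)+\gamma T)^+$. Terms with $x_e(0)\ge K$ have expectation $o(T)$ by Lemma A.1. The other coordinates start at least $T^2$ below the maximum, so their terms have expectation $o(T)$ by (G1).

Observe the process at times $nT$. Its increments have bounded conditional variance. By (15) and the martingale law of large numbers, $\bar x(nT)<2K$ infinitely often, almost surely.

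**Small flows disappear.** Let $M_n$ be the martingale in the Doob decomposition of $x_e(nT)$. Kolmogorov's inequality on dyadic blocks gives
$$\mathbb P_f(M_n\le r+\gamma Tn/4\text{ for all }n)\to1\quad(r\to\infty),$$
uniformly in $f$. Combining this with (14),
$$\inf_{f:\,x_e(f)\le-K-r}\mathbb P_f\big(x_e(nT)\to-\infty\big)\to1\quad(r\to\infty).\tag{16}$$
By Lévy's zero-one law, almost surely each sequence $x_e(nT)$ either is bounded below or tends to $-\infty$.

In the second case, (14) gives a linear rate, and (G1) with the Borel–Cantelli lemma extends the convergence to continuous time. Applying Lemma A.1 and the martingale law of large numbers with arbitrarily large $T$ then gives
$$\limsup_{t\to\infty}x_e(t)/t\le-\gamma.\tag{17}$$

**The surviving edges form a forest.** Fix an undirected cycle and an integer $r\ge1$. Consider a time $nT$ at which $\bar x<2K$ and $x_e\ge-r$ on this cycle. Push flow around the cycle, in a direction that decreases at least one edge, until some edge has flow $e^{-r-2}$.

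The resulting point lies in $\mathcal P$. Its flows on the cycle lie in $[e^{-r-2},2e^{2K}]$, and all other flows are unchanged. By (G2), with probability bounded below, some edge of the cycle has $x_e((n+1)T)<-r$.

Since $\bar x(nT)<2K$ infinitely often, the conditional Borel–Cantelli lemma shows that, almost surely, the cycle does not satisfy $x_e(nT)\ge-r$ on all its edges for all $n$. Taking a union over cycles and $r$, the edges whose log-flows stay bounded below form a forest.

The map $\partial$ is injective on vectors supported on a forest. The surviving flows are therefore affine functions of the remaining flows, which vanish at the rate (17). So $f_t$ converges at that rate to a point supported on a forest. This point is a vertex, and its length is at most $|V|$.

**Every vertex occurs.** Fix a vertex $f^*$. By (G2), with positive probability the process reaches a point at which all flows outside the support of $f^*$ are as small as desired. By (16), they then all tend to zero with probability at least $1/2$. On this event the limit is supported within the forest of $f^*$, so it equals $f^*$.

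**Sharpness.** On the directed $g$-cycle, $h_E^+=|\omega_E^+|^2\log N+O(1)$ for large $N$. If $\eta=0$ and $\alpha<1/g$, Lemma 3.2 gives
$$\mathcal Ah_E^+\ge(1-\alpha g)/2>0$$
in that region. The diffusion coefficient is bounded. From a sufficiently large value of $N$, the process therefore remains in the region, with $h_E^+$ growing linearly, with probability at least $1/2$. By (G2), such a value is reached with positive probability. ∎

### A.6 Proof of Proposition 3.6

Take $Y=-\lambda\nabla\sum_sF_\theta(s)$ in (5). The generator becomes
$$\mathcal Ah-\lambda Z\langle\nabla N,\nabla h\rangle=\operatorname{div}_{\nu_\lambda}\nabla h,\qquad\nu_\lambda=e^{-\lambda ZN}\nu.$$
On $D_f$ we have $N\ge N(f)/2$. By (9),
$$\nu_\lambda(D_f)\le CN(f)^{|V|}e^{-\lambda ZN(f)/2}\le Ce^{-\lambda ZN(f)/3}.$$
Let $A_j=\{f:N(f)>K,\ j\le\operatorname{dist}(f,D_{f_0})<j+1\}$. The covering used for (10) gives
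$$\nu_\lambda(A_j)\le C(1+j)^{|E|}e^{-\lambda ZK/3}.$$

We use two facts about complete weighted manifolds (Grigor'yan, 2009, Chapters 11 and 12). First, polynomial volume growth implies that the diffusion exists for all time. This applies here by taking $K=0$. Second, its semigroup $P_t$ satisfies the Davies–Gaffney inequality
$$\|\mathbf 1_DP_t\mathbf 1_A\|_{L^2(\nu_\lambda)}\le\nu_\lambda(A)^{1/2}e^{-\operatorname{dist}(D,A)^2/(4t)}.$$
The mean value inequality (G3) holds for the new generator on the fixed chart $D_{f_0}$. Summing over $j$, for $t\ge1$ we obtain
$$\mathbb P\big(N(f_t)>K\big)\le Ce^{-\lambda ZK/6}\sum_{j\ge0}(1+j)^{|E|/2}e^{-j^2/(4t)}\le C\,t^{|E|/2}e^{-\lambda ZK/6},$$
where the last step uses $|E|\ge2$. ∎
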